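\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cC}{{\mathcal C}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Limits to the Power of Change-Point Tests]
{Limits to the Power of Change-Point Tests for Long-Range Dependent Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much can be gained over the CUSUM and Wilcoxon change-point tests when the noise is Gaussian, with autocovariance $k^{-D}L(k)$, $0<D<1$, and a spectrum that is bounded below. These tests detect level shifts of order $n^{-D/2}L^{1/2}(n)$. Suppose that $L(k)$ tends to a positive constant at the rate $O(k^{-\gamma})$. We prove that this order is optimal for all such processes if and only if $\gamma\geq(1-D)^2/2$. For smaller $\gamma$, we find the exact order of the smallest shift, at an unknown interior time, that can be detected for some process in the class. If $L$ is only slowly varying, the barrier is $(n^{-1}\log n\,\log\log n)^{1/2}$. Shifts of this order are undetectable for every process, while shifts of any larger order are detected for a suitable process, by one explicit test that keeps its level for all stationary Gaussian noise.
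\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A test for a level shift has to tell the shift apart from slow fluctuations of the noise, and long-range dependence (LRD) makes this difficult. The null distribution of the CUSUM statistic under LRD was found by Horv\'ath and Kokoszka (1997), and that of the Wilcoxon change-point statistic by Dehling, Rooch and Taqqu (2013). Dehling, Rooch and Taqqu (2017) computed the local power of both tests and showed that, for Gaussian data, their asymptotic relative efficiency (ARE) is $1$. Tewes (2017) obtained the same value for tests of Kolmogorov--Smirnov and Cram\'er--von Mises type, and Betken and Wendler (2022) for rank tests with general scores. For Gaussian data, these results assume nothing about the dependence beyond a regularly varying autocovariance. Since so many tests detect the same shifts, one may ask whether any test can detect smaller ones.

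The optimality results known to us rest on other assumptions. Adenstedt (1974) treats the estimation of a constant mean under conditions on the spectral density. Wang (1996), Wishart (2011) and Schmidt-Hieber (2014) study regression and kink estimation with fractional Gaussian noise or its continuous-time analogue. The time series results on the detection of changes by Keshavarz, Scott and Nguyen (2018) and Enikeeva, Munk, Pohlmann and Werner (2020) require summable covariances. It is also known that a regularly varying autocovariance does not imply a regularly varying spectral density; see Gubner (2005) and Pipiras and Taqqu (2017), Chapter~2.

In the present paper, we answer the question for Gaussian data under assumptions on the autocovariance, together with a lower bound on the spectrum. The answer depends on the remainder term of the autocovariance. If the remainder is small enough, the best attainable local power is the same as for fractional Gaussian noise. Otherwise there are processes for which both classical tests are beaten by a power of $n$. We locate the transition exactly, and we determine the order of the largest possible gain, including its logarithmic factors.

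We observe $X_i=\mu_i+\xi_i$, $1\leq i\leq n$, where $(\xi_i)$ is a stationary Gaussian process with mean $0$, variance $1$ and autocovariance
\begin{equation}
\rho(k)=k^{-D}L(k),\quad k\geq1.
\label{eq:acf}
\end{equation}
Here $0<D<1$ and $L$ is slowly varying. We assume that the spectrum is bounded below, in the sense that for some $\sigma>0$ and all finite real sequences $w$,
\begin{equation}
Q(w):=\Var\Big(\sum_i w_i\xi_i\Big)\geq\sigma^2\sum_i w_i^2 .
\label{eq:floor}
\end{equation}
This holds for fractional Gaussian noise, and for any series that contains a white noise component. It rules out a fixed band of frequencies that is free of noise. Let $\cC(D)$ be the class of processes satisfying (\ref{eq:acf}) and (\ref{eq:floor}). For $\gamma>0$, let $\cC(D,\gamma)$ be the subclass for which
\begin{equation}
L(k)=L_\infty+O(k^{-\gamma})\quad\mbox{for some }L_\infty>0.
\label{eq:second}
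\end{equation}

We test the hypothesis $H_0:\mu_1=\ldots=\mu_n$ against the alternatives
\[
A_{\tau,h_n}(n):\quad \mu_i=\mu+h_n1_{\{i>[n\tau]\}},\quad 0<\tau<1.
\]
The size of a test is the supremum of its rejection probability under $H_0$ over the common mean, and a test has level $\alpha$ if its size is at most $\alpha$. When $\tau$ is unknown, it is restricted to $[\tau_0,1-\tau_0]$ for a fixed $\tau_0\in(0,\frac12)$.

Put $d_n^2=\Var(\xi_1+\ldots+\xi_n)$ and $H=1-D/2$, and let $B_H$ be standard fractional Brownian motion. Dehling, Rooch and Taqqu (2017), Theorem~2.1 and Corollary~3.3 of the arXiv version, show the following. Under $A_{\tau,h_n}(n)$ with $nh_n/d_n\to c$, the CUSUM process
\[
D_n(\lambda)=\frac1{n\,d_n}\sum_{i\leq[n\lambda]}\ \sum_{[n\lambda]<j\leq n}(X_j-X_i),\quad 0\leq\lambda\leq1,
\]
converges in distribution to
\begin{equation}
\lambda B_H(1)-B_H(\lambda)+c\,\phi_\tau(\lambda),\qquad \phi_\tau(\lambda)=\min(\lambda,\tau)-\lambda\tau.
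\label{eq:limit}
\end{equation}
So does the Wilcoxon process, in which $X_j-X_i$ is replaced by $2\sqrt\pi\,(1_{\{X_i\leq X_j\}}-\frac12)$. Thus both tests need shifts of order $d_n/n\asymp n^{-D/2}L^{1/2}(n)$.

Our results involve the quantities
\begin{equation}
\gamma_*=\frac{(1-D)^2}{2},\qquad
r_n(\gamma)=\Big(\frac{\log n}{n}\Big)^{\frac12-\frac{\gamma}{1-D}}(\log\log n)^{1/2}.
\label{eq:rates}
\end{equation}
In Sections~\ref{sec:upper} and~\ref{sec:lower} we show that the barrier for detection with unknown $\tau$ is $r_n(0)$ in $\cC(D)$, and $r_n(\gamma)$ in $\cC(D,\gamma)$ for $0<\gamma<\gamma_*$. The lower bounds hold for each single process in the class, and examples show that they cannot be raised. In Section~\ref{sec:are} we show that for $\gamma\geq\gamma_*$ the barrier is $d_n/n$, and we compute the best local power and the resulting ARE.

We write $\nu$ for the spectral measure, $\rho(k)=\int_{(-\pi,\pi]}e^{\ii kx}\,d\nu(x)$, extended periodically to $\R$. It need not have a density. The symbols $\rho_0,\nu_0,Q_0$ refer to the fractional Gaussian noise $B_H(i)-B_H(i-1)$. Its covariances are positive, and its spectral density $f_0$ is a multiple of $(1-\cos x)\sum_{j\in\Z}|x+2\pi j|^{D-3}$. For $k\geq1$ and $0<x\leq\pi$, one has
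\begin{equation}
\begin{gathered}
\rho_0(k)=H(2H-1)k^{-D}(1+O(k^{-2})),\\
f_0(x)\asymp x^{D-1},\qquad |f_0'(x)|\leq Cx^{D-2};
\end{gathered}
\label{eq:fgn}
\end{equation}
see Pipiras and Taqqu (2017), Chapter~2. The letter $C$ denotes constants that may depend on the process and on fixed parameters, but not on $n$. We fix an even $C^\infty$ function $\psi$ with $0\leq\psi\leq1$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$.

\section{Power of a Band-Pass Test under Local Alternatives}
\label{sec:upper}

A level shift has energy at all frequencies, so one can look for it in a band where the noise is weak. This principle is familiar from singular detection problems, see Slepian (1958), and Keshavarz, Scott and Nguyen (2018) use the weakness of high frequencies to improve on the CUSUM test under infill asymptotics. We shall see that (\ref{eq:acf}) leaves room for weak bands very close to the origin.

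Let $m=[\tau_0n/4]$ and $\Delta=4(\log n)/m$, with $n$ so large that $\Delta\leq1$. Define the window
\[
g(j)=\frac{\sin(\Delta j)}{\Delta j}\exp\Big(-\frac{\Delta j^2}{2m}\Big),\qquad g(0)=1,
\]
and, for integers $1\leq p\leq\pi/\Delta$ and $m+1\leq t\leq n-m-1$, the statistics
\[
Y_p(t)=\sum_{|j|\leq m}g(j)e^{-\ii p\Delta j}(X_{t+j+1}-X_{t+j}).
\]
Let $\mathcal T$ be the set of multiples of $[1/\Delta]$ in this range of $t$. It has $M=O(\log n)$ elements. The {\em band-pass test} $T_n(p,\alpha)$ rejects $H_0$ when
\begin{equation}
\max_{t\in\mathcal T}|Y_p(t)|>\frac8\alpha\sqrt{\log(8M/\alpha)}\;|Y_p(m+1)|.
\label{eq:test}
\end{equation}
The {\em combined test} $T_n(\alpha)$ rejects when at least one of the tests $T_n(p,\alpha/(2p^2))$ does. It depends only on $\alpha$ and $\tau_0$.

\begin{theorem}
\label{th:upper}
Let $0<\alpha<1$. The tests $T_n(p,\alpha)$ and $T_n(\alpha)$ have level $\alpha$ for every stationary Gaussian noise. Moreover, let $0<D<1$ and $0<\varepsilon<1$.

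{\rm (i)} If $|h_n|/r_n(0)\to\infty$, there is a process in $\cC(D)$ for which the power of $T_n(\alpha)$ at $A_{\tau,h_n}(n)$ tends to $1$.

{\rm (ii)} If $0<\gamma<\gamma_*$, there are a process in $\cC(D,\gamma)$ and integers $p_n$ such that the power of $T_n(p_n,\alpha)$ at $A_{\tau,h_n}(n)$ tends to $1$ whenever $|h_n|/r_n(\gamma)\to\infty$.

In both cases the convergence is uniform in $\tau\in[\tau_0,1-\tau_0]$. The process can be chosen with a spectral density that is smooth away from the origin, and with
\begin{equation}
\rho(k)\sim\rho_0(k),\qquad \sup_{k\geq0}|\rho(k)/\rho_0(k)-1|\leq\varepsilon .
\label{eq:close}
\end{equation}
\end{theorem}

\begin{remark}
(i) By (\ref{eq:close}), we have $d_n\sim n^H$. So the CUSUM and Wilcoxon tests have the same asymptotic critical values and local power as for fractional Gaussian noise. The rate $r_n(\gamma)$ is smaller than $n^{-D/2}$ by a power of $n$ exactly when $\gamma<\gamma_*$.

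(ii) The theorem concerns rates. We have not optimized the constants in (\ref{eq:test}), and we make no claim about the power at moderate sample sizes.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We begin with the level. Put $G(x)=\sum_{|j|\leq m}g(j)e^{\ii jx}$. The quantity
\[
s_p^2=E|Y_p(t)-EY_p(t)|^2=\int_{(-\pi,\pi]}|G(x-p\Delta)|^2\,|e^{\ii x}-1|^2\,d\nu(x)
\]
does not depend on $t$. Under $H_0$ we have $EY_p(t)=0$, and we may assume $s_p>0$, since otherwise the test never rejects. The real and imaginary parts of $Y_p(t)$ are normal with variances at most $s_p^2$, and one of them has variance at least $s_p^2/2$. Hence
\[
P(|Y_p(t)|>ys_p)\leq4e^{-y^2/4},\qquad P(|Y_p(t)|<ys_p)\leq2y .
\]
We use the first bound with $y=2\sqrt{\log(8M/\alpha)}$ for all $t\in\mathcal T$, and the second with $y=\alpha/4$ for $t=m+1$. It follows that (\ref{eq:test}) has probability at most $\alpha$. The combined test has level $\alpha$ because $\sum_p1/(2p^2)<1$.

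Under $A_{\tau,h_n}(n)$, with $k=[n\tau]$, we have
\[
|EY_p(t)|=|h_ng(k-t)|\,1_{\{|k-t|\leq m\}}.
\]
Since $4m\leq k\leq n-4m$, this vanishes for $t=m+1$. There is a $t\in\mathcal T$ with $|k-t|\leq1/\Delta$, and there it is at least $|h_n|/2$. By Chebyshev's inequality, the power of $T_n(p,\alpha')$ tends to $1$ uniformly in $\tau$ as soon as
\begin{equation}
\frac{\alpha'\,|h_n|}{s_p\sqrt{\log(8M/\alpha')}}\to\infty .
\label{eq:snr}
\end{equation}
Here $p$ and $\alpha'$ may depend on $n$.

Next we bound $s_p$. We have $g(j)=Ee^{\ii j(U+Z)}$, where $U$ is uniform on $[-\Delta,\Delta]$ and $Z$ is an independent $N(0,\Delta/m)$ variable. Therefore
\[
\sum_{j\in\Z}g(j)e^{\ii jx}=\frac\pi\Delta\,P\big({\rm dist}(x-Z,2\pi\Z)\leq\Delta\big).
\]
Also $P(|Z|\geq\Delta)\leq2e^{-m\Delta/2}=2n^{-2}$ and $\sum_{|j|>m}|g(j)|\leq2n^{-2}/\Delta$. Thus $|G|\leq C/\Delta$ everywhere, and $|G(x)|\leq C/n$ if ${\rm dist}(x,2\pi\Z)\geq2\Delta$. Suppose that on $[(p-2)\Delta,(p+2)\Delta]\subset(0,\pi)$ the measure $\nu$ has a density bounded by a fixed constant. Then
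\begin{equation}
s_p^2\leq C\Delta^{-2}(p\Delta)^2\Delta+Cn^{-2}\leq Cp^2\Delta .
\label{eq:sp}
\end{equation}

We now construct the process. Let $R_j\to\infty$, with $2\leq R_j\leq R_{j+1}\leq\sqrt2R_j$ for large $j$, and put $\psi_j(x)=\psi(2^j|x|-R_j)$. If $j_0$ is large, the functions $\psi_j$, $j\geq j_0$, have disjoint supports in $(-\pi,\pi)\setminus\{0\}$, which accumulate only at $0$. Define
\[
f=f_0\Big(1-\sum_{j\geq j_0}\psi_j\Big)+\kappa,\qquad
\kappa=\frac1{2\pi}\sum_{j\geq j_0}\int_{-\pi}^\pi f_0\psi_j\,dx>0 .
\]
This is the spectral density of a process with variance $1$ that satisfies (\ref{eq:floor}) with $\sigma^2=2\pi\kappa$. By (\ref{eq:fgn}), the supremum and the total variation of $f_0\psi_j$ are at most $C(R_j2^{-j})^{D-1}$. Its $k$-th Fourier coefficient is therefore bounded by $C(R_j2^{-j})^{D-1}\min(2^{-j},k^{-1})$. For $k\geq1$ we obtain
\begin{equation}
\Big|\frac{\rho(k)}{\rho_0(k)}-1\Big|\leq C\sum_{j\geq j_0}R_j^{D-1}\min\big\{(k2^{-j})^{D},(k2^{-j})^{D-1}\big\},
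\label{eq:pert}
\end{equation}
with $C$ independent of $j_0$. The sum of the minima is bounded uniformly in $k$, each minimum tends to $0$ as $k\to\infty$, and $R_j^{D-1}\to0$. This gives (\ref{eq:close}) for large $j_0$, and the process belongs to $\cC(D)$.

For large $n$, choose $j=j(n)$ with $20\Delta\leq2^{-j}<40\Delta$, and let $p_n$ be an integer nearest to $R_j2^{-j}/\Delta$. Then $p_n\leq41R_j$, and $f=\kappa$ on $[(p_n-2)\Delta,(p_n+2)\Delta]$. By (\ref{eq:sp}),
\begin{equation}
s_{p_n}\leq CR_{j(n)}\Delta^{1/2}.
\label{eq:spn}
\end{equation}

For (ii), take $R_j=2^{j\gamma/(1-D)}$, which is allowed since $\gamma/(1-D)<\frac12$. Then $R_j^{D-1}=k^{-\gamma}(k2^{-j})^\gamma$. As $D+\gamma<1$, the right-hand side of (\ref{eq:pert}) is $O(k^{-\gamma})$, so the process belongs to $\cC(D,\gamma)$. By (\ref{eq:spn}), the denominator in (\ref{eq:snr}), with $\alpha'=\alpha$, is $O(r_n(\gamma))$. This proves (ii).

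For (i), put $\omega_n=|h_n|/r_n(0)$. The numbers $\omega_j^*=\inf\{\omega_n:j(n)\geq j\}$ increase to infinity. Start with $R_j=2$ at an index where $\omega_j^*\geq32$, and continue by
\[
R_{j+1}=\min\{\sqrt2R_j,\ (\omega_{j+1}^*)^{1/5}\}.
\]
This sequence has the required properties, and $R_{j(n)}^5\leq\omega_n$ for large $n$. With $p=p_n$ and $\alpha'=\alpha/(2p_n^2)$, the ratio in (\ref{eq:snr}) is at least $\omega_n/(CR_{j(n)}^4)$, which tends to infinity.
\end{proof}

\section{Power of Arbitrary Tests under Local Alternatives}
\label{sec:lower}

We now show that no process and no test can improve on Theorem~\ref{th:upper}, even if the test is allowed to depend on $\rho$ and on $h_n$.

\begin{theorem}
\label{th:lower}
Let $0<D<1$, and suppose that either

{\rm (i)} the noise belongs to $\cC(D)$ and $h_n=O(r_n(0))$, or

{\rm (ii)} the noise belongs to $\cC(D,\gamma)$, $0<\gamma<\gamma_*$, and $h_n=o(r_n(\gamma))$.

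\noindent
Consider any sequence of tests, with sizes $\alpha_n$ and powers $\beta_n(\tau)$ at $A_{\tau,h_n}(n)$. Then
\begin{equation}
\frac1{1-2\tau_0}\int_{\tau_0}^{1-\tau_0}\beta_n(\tau)\,d\tau\leq\alpha_n+o(1).
\label{eq:trivial}
\end{equation}
\end{theorem}

\begin{remark}
(i) Part (i) allows arbitrarily large multiples of $r_n(0)$. This is the counterpart of the fact that the process in Theorem~\ref{th:upper}(i) depends on the sequence $h_n$.

(ii) The two logarithms have different sources. A gap in the spectrum must have width of order $(\log n)/n$ before $n$ observations can suppress the surrounding noise by a fixed power of $n$. A band of that width resolves about $\log n$ positions of the change, and searching through them costs the factor $(\log\log n)^{1/2}$.
\end{remark}

In the proof, we split the frequencies into two sets. On the first, $\nu$ is spread out well enough to hide the shift. On the second we use only (\ref{eq:floor}), and the main task is to show that this set is small.

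For $1\leq k<n$ and $i\in\Z$, integration of the Dirichlet kernel gives
\[
u_k(i):=1_{\{i>k\}}-\frac12=\frac1{2\pi}\int_0^\pi\frac{\sin((i-k-\frac12)x)}{\sin(x/2)}\,dx .
\]
Let $u_k^E(i)$ denote the same expression with the integral taken over $E\subset[0,\pi)$. For $w\in\R^n$, put
\[
P(x)=\sum_{j=1}^nw_je^{\ii jx},\qquad V(x)={\rm Im}\big(e^{-\ii(k+1/2)x}P(x)\big),
\]
so that $Q(w)=\int_{(-\pi,\pi]}|P|^2d\nu$ and
\begin{equation}
\langle w,u_k^E\rangle=\frac1{2\pi}\int_E\frac{V(x)}{\sin(x/2)}\,dx .
\label{eq:repr}
\end{equation}
We define
\[
\Lambda(E)=\sup\Big\{\int_E\frac{|V(x)|}{x}\,dx:\ 1\leq k<n,\ Q(w)\leq1\Big\}.
\]
If $Q(w)\leq1$, then $|\langle w,u_k^E\rangle|\leq\Lambda(E)$. Moreover, (\ref{eq:floor}) gives $\sum|w_j|\leq\sqrt n/\sigma$ and $\int_{-\pi}^\pi|P|^2dx\leq2\pi/\sigma^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Lambda(E)^2\leq\frac{2\pi}{\sigma^2}\,S(E),\qquad\mbox{where }S(E)=\int_E\frac{dx}{x^2}.
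\label{eq:white}
\end{equation}

To describe the local behavior of $\nu$, we use, for $0<t\leq1$, the averages
\begin{equation}
\Psi_t\nu(x)=\int_\R\psi\Big(\frac{y-x}{t}\Big)d\nu(y)=\frac t{2\pi}\sum_{k\in\Z}\hat\psi(tk)\rho(k)e^{\ii kx},
\label{eq:smooth}
\end{equation}
where $\hat\psi(y)=\int\psi(x)e^{\ii xy}dx$. Let $\delta=\pi/N$ for an integer $N\geq4$, and put
\[
J_p=[p\delta,(p+1)\delta),\qquad a_p=\delta^D(p+1)^{D-1},\qquad 0\leq p<N .
\]
By (\ref{eq:fgn}), there are $c_0,C_0>0$, depending only on $D$, such that
\begin{equation}
\Psi_\delta\nu_0(x)\geq c_0a_p,\qquad \Psi_t\nu_0(x)\leq C_0(t/\delta)^Da_p
\label{eq:ref}
\end{equation}
for all $x\in J_p$ and $0<t\leq\delta$. Put $t_j=2^{-j}\delta$. Given $\ell>0$, we call $J_p$ {\em $\ell$-good} if the following two conditions hold.
\begin{itemize}
\item[(G1)] The middle third of $J_p$ contains a point $x$ with $\Psi_\delta\nu(x)\geq\frac12c_0\ell a_p$.
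\item[(G2)] For every $j\geq0$, every subinterval of $J_p$ of length $t_j/8$ contains a point $x$ with $\Psi_{t_j}\nu(x)\leq4C_02^{-jD/2}\ell a_p$.
\end{itemize}

The first lemma uses a Remez-type inequality. Deriving such inequalities from bounds on a logarithmic potential is a standard technique; see Stahl and Totik (1992) for background.

\begin{lemma}
\label{le:good}
Let the noise belong to $\cC(D)$ and let $0<\eta<1$. There is a constant $c_\eta>0$, depending only on $D$ and $\eta$, with the following property. If
\begin{equation}
N=\lceil\pi n/(c_\eta\log n)\rceil,\qquad\mbox{so that }\delta\sim c_\eta(\log n)/n,
\label{eq:delta}
\end{equation}
and $n$ is large, then every nonempty union $E$ of $\ell$-good intervals satisfies
\[
\Lambda(E)\leq1+C\ell^{-1/2}\,n^\eta(\log n)\,(\delta+\inf E)^{-D/2},
\]
with $C$ independent of $\ell$ and $E$.
\end{lemma}

\begin{proof}
Let $J=J_p$ be $\ell$-good. By (G1), $\nu(J)\geq\frac12c_0\ell a_p$. Let $\nu_J$ be the restriction of $\nu$ to $J$, normalized to have mass $1$. By (G2), each subinterval of length $t_j/8$ has $\nu$-measure at most $4C_02^{-jD/2}\ell a_p$. Hence
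\[
\nu_J(J')\leq B\,(|J'|/\delta)^{D/2}\quad\mbox{for all intervals }J'\subset J,
\]
where $B=\max(8,32C_0/c_0)$. For $z\in{\mathbb C}$ and $x\in J$, we have $\sup_{x'\in J}|x'-z|\leq|x-z|+\delta$. Therefore
\begin{align*}
\log\sup_{x\in J}|x-z|-\int\log|x-z|\,d\nu_J(x)
&\leq\int\log\Big(1+\frac\delta{|x-z|}\Big)d\nu_J(x)\\
&\leq\int_0^\infty\frac{\min\{1,B(2/y)^{D/2}\}}{1+y}\,dy=:A .
\end{align*}
The constant $A$ is finite and depends only on $D$. Summing over the zeros of a polynomial $\Pi$ and applying Jensen's inequality, we get
\begin{equation}
\sup_J|\Pi|\leq e^{A\deg\Pi}\,\|\Pi\|_{L^2(\nu_J)}.
\label{eq:remez}
\end{equation}

Now let $Q(w)\leq1$ and $s=\lceil(\eta/A)\log n\rceil$. Let $\Pi$ be the Taylor polynomial of $P$ of degree $s-1$ at $p\delta$. Then $e^{A\deg\Pi}\leq n^\eta$, and
\[
\sup_J|P-\Pi|\leq\frac{\sqrt n}{\sigma}\,\frac{(n\delta)^s}{s!}\leq\frac{\sqrt n}\sigma\Big(\frac{eAc_\eta}{\eta}\Big)^s .
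\]
We choose $c_\eta$ so that $eAc_\eta/\eta=e^{-4A/\eta}$. The last factor is then at most $n^{-4}$. For large $n$, (\ref{eq:remez}) yields
\begin{equation}
\sup_J|P|\leq n^\eta\|P\|_{L^2(\nu_J)}+n^{-2}.
\label{eq:local}
\end{equation}

Since $|V(x)|\leq xn^{3/2}/\sigma$, the integral of $|V(x)|/x$ over $[0,n^{-2}]$ is $o(1)$. Elsewhere we use $|V|\leq|P|$. By (\ref{eq:local}) and the Cauchy--Schwarz inequality,
\begin{align*}
\int_E\frac{|V(x)|}x\,dx
&\leq o(1)+2\log n\sum_{J_p\subset E}\frac{\sup_{J_p}|P|}{p+1}\\
&\leq1+2n^\eta\log n\,\Big(\sum_{J_p\subset E}\frac1{(p+1)^2\nu(J_p)}\Big)^{1/2}.
\end{align*}
The last sum is at most
\[
C\ell^{-1}\delta^{-D}\sum_{J_p\subset E}(p+1)^{-1-D}\leq C\ell^{-1}(\delta+\inf E)^{-D}.\qedhere
\]
\end{proof}

The next lemma turns the assumptions on the autocovariance into a supply of good intervals. If (\ref{eq:second}) holds with $\gamma\leq\gamma_*$, then by (\ref{eq:fgn}),
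\begin{equation}
\rho(k)=\ell\rho_0(k)+e(k),\qquad |e(k)|\leq C(1+|k|)^{-D-\gamma},
\label{eq:rem}
\end{equation}
where $\ell=L_\infty/(H(2H-1))$.

\begin{lemma}
\label{le:count}
{\rm (i)} Let the noise belong to $\cC(D)$, and put $\ell_t=L([1/t])/(H(2H-1))$. For each fixed $p\geq0$, the interval $J_p$ is $\ell_\delta$-good for all sufficiently small $\delta$.

{\rm (ii)} Let the noise belong to $\cC(D,\gamma)$, $0<\gamma\leq\gamma_*$, and let $\ell$ be as in (\ref{eq:rem}). Let $F$ be the union of the intervals $J_p$ that are not $\ell$-good. For small $\delta$, the set $F$ does not contain $J_0$, and
\[
S(F)\leq C\delta^{\frac{2\gamma}{1-D}-1}.
\]
\end{lemma}

\begin{proof}
(i) We use the uniform convergence theorem, Karamata's theorem and Potter's bounds; see Bingham, Goldie and Teugels (1987), Chapter~1. We claim that, as $t\to0$,
\[
t\sum_{k\in\Z}|\hat\psi(tk)|\,|\rho(k)-\ell_t\rho_0(k)|=o(t^D\ell_t).
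\]
Indeed, fix $0<\varepsilon<1$. The terms with $\varepsilon\leq t|k|\leq1/\varepsilon$ contribute $o(t^D\ell_t)$ by uniform convergence. Since $|\hat\psi(y)|\leq C\min(1,y^{-2})$, Karamata's theorem bounds the other terms by $C(\varepsilon^{1-D}+\varepsilon^{1+D})t^D\ell_t$ for small $t$. This proves the claim.

By (\ref{eq:smooth}), it follows that $\sup_x|\Psi_t\nu(x)-\ell_t\Psi_t\nu_0(x)|=o(t^D\ell_t)$. For fixed $p$, the ratio of $t^D$ to $(t/\delta)^Da_p$ is constant. Hence, for small $\delta$, (\ref{eq:ref}) gives (G1), as well as
\[
\Psi_t\nu(x)\leq2C_0\ell_t(t/\delta)^Da_p,\qquad x\in J_p,\ t\leq\delta .
\]
Potter's bound $\ell_t\leq2(\delta/t)^{D/2}\ell_\delta$ now gives (G2).

(ii) Since $\gamma<(1-D)/2$, we can choose $q$ with
\[
\max\Big\{2,\frac1{1-D-\gamma}\Big\}<q<\frac2{1-D}.
\]
The conjugate exponent $q'$ satisfies $(D+\gamma)q'<1$. Put $W_t=\Psi_t\nu-\ell\Psi_t\nu_0$. By (\ref{eq:smooth}), (\ref{eq:rem}) and the Hausdorff--Young inequality,
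\begin{equation}
\int_{-\pi}^\pi|W_t|^qdx\leq Ct^q\Big(\sum_k|\hat\psi(tk)e(k)|^{q'}\Big)^{q/q'}\leq Ct^{(D+\gamma)q+1}.
\label{eq:hy}
\end{equation}
Suppose that $J_p$ violates (G1) or (G2). By (\ref{eq:ref}), there are then a $j\geq0$ and a subinterval of $J_p$ of length $t_j/8$ on which $|W_{t_j}|\geq C^{-1}2^{-jD/2}a_p$. Consequently
\[
a_p^q\leq C\sum_{j\geq0}\frac{2^{jqD/2}}{t_j}\int_{J_p}|W_{t_j}|^qdx .
\]
We sum over these $p$ and apply (\ref{eq:hy}), which gives
\[
\sum_{J_p\subset F}a_p^q\leq C\sum_{j\geq0}2^{jqD/2}t_j^{(D+\gamma)q}\leq C\delta^{(D+\gamma)q}.
\]
In other words, $\sum_{J_p\subset F}(p+1)^{-q(1-D)}\leq C\delta^{\gamma q}$. For small $\delta$ this excludes $p=0$. Finally, since $q(1-D)<2$,
\[
S(F)\leq\frac2\delta\sum_{J_p\subset F}(p+1)^{-2}
\leq\frac2\delta\Big(\sum_{J_p\subset F}(p+1)^{-q(1-D)}\Big)^{\frac2{q(1-D)}}
\leq C\delta^{\frac{2\gamma}{1-D}-1}.\qedhere
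\]
\end{proof}

The last ingredient is the usual second moment bound for a mixture of alternatives; see Ingster and Suslina (2003).

\begin{lemma}
\label{le:mix}
Let the noise belong to $\cC(D)$ and let $\delta$ be as in (\ref{eq:delta}). For each $n$, let $F$ be a union of intervals $J_p$ with $p\geq1$, and let $E=[0,\pi)\setminus F$. If
\[
h_n\Lambda(E)\to0\qquad\mbox{and}\qquad h_n^2S(F)\leq\tfrac14\sigma^2\log\log n\quad\mbox{for large }n,
\]
then (\ref{eq:trivial}) holds.
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $[\tau_0,1-\tau_0]$ and $k=[n\tau]$. Let $\Sigma$ be the covariance matrix of $\xi_1,\ldots,\xi_n$. We compare the alternative with the null distribution whose common mean is $\mu+h_n/2$. After subtracting this constant, it suffices to show that the total variation distance between $N(0,\Sigma)$ and the mixture over $k$ of $N(h_nu_k,\Sigma)$ tends to $0$.

The distance between $N(h_nu_k,\Sigma)$ and $N(h_nu_k^F,\Sigma)$ is at most
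\[
|h_n|\,\langle u_k^E,\Sigma^{-1}u_k^E\rangle^{1/2}=|h_n|\sup_{Q(w)\leq1}\langle w,u_k^E\rangle\leq|h_n|\Lambda(E).
\]
We may therefore replace $u_k$ by $u_k^F$.

Consider the sequence $h_nu_k^F(i)+\sigma\zeta_i$, $i\in\Z$, with independent standard normal $\zeta_i$. By (\ref{eq:floor}), $\Sigma-\sigma^2{\rm Id}$ is a covariance matrix. If we keep the coordinates $1,\ldots,n$ and add an independent $N(0,\Sigma-\sigma^2{\rm Id})$ vector, we obtain $N(h_nu_k^F,\Sigma)$. This operation cannot increase total variation, so it is enough to treat the sequence with white noise.

By Parseval's identity, $u_k^F\in\ell^2(\Z)$ and
\[
\sum_{i\in\Z}u_k^F(i)u_{k'}^F(i)=\frac1{4\pi}\int_F\frac{\cos((k-k')x)}{\sin^2(x/2)}\,dx=:\Gamma(k-k').
\]
We have $|\Gamma|\leq S(F)$. The second mean value theorem, applied on each $J_p\subset F$, also gives
\[
|\Gamma(j)|\leq\frac{\pi}{2|j|}\sum_{J_p\subset F}\frac1{(p\delta)^2}\leq\frac{\pi S(F)}{\delta|j|},\qquad j\neq0 .
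\]
Let $k'$ be an independent copy of $k$. Under the null distribution, the likelihood ratio of the mixture has mean $1$ and second moment $E\exp(h_n^2\Gamma(k-k')/\sigma^2)$. The event $|k-k'|\leq n/\sqrt{\log n}$ has probability $O((\log n)^{-1/2})$. As $n\delta\asymp\log n$, the second moment is at most
\[
C(\log n)^{-1/2}(\log n)^{1/4}+\exp\Big(\frac{C\log\log n}{\sqrt{\log n}}\Big)=1+o(1).
\]
So the likelihood ratio tends to $1$ in $L^2$, and hence in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Fix $0<\eta<(1-D)/2$ and choose $\delta$ by (\ref{eq:delta}). For a fixed integer $K\geq1$, put $F=[K\delta,\pi)$ and $E=[0,K\delta)$. Then
\[
h_n^2S(F)\leq\frac{h_n^2}{K\delta}\leq\frac CK\log\log n,
\]
with $C$ independent of $K$. We choose $K$ so large that $C/K\leq\sigma^2/4$. By Lemma~\ref{le:count}(i), the set $E$ consists of $\ell_\delta$-good intervals when $n$ is large, and $\ell_\delta=n^{o(1)}$. Lemma~\ref{le:good} gives $\Lambda(E)\leq n^{D/2+\eta+o(1)}$. Hence $h_n\Lambda(E)\to0$, and Lemma~\ref{le:mix} applies.

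(ii) Since $\gamma<\gamma_*$, we can fix $\eta>0$ with $\frac D2+\eta<\frac12-\frac\gamma{1-D}$. Choose $\delta$ by (\ref{eq:delta}), and let $F$ be the set in Lemma~\ref{le:count}(ii). Then $h_n^2S(F)=o(\log\log n)$. The complement $E$ satisfies $\Lambda(E)\leq Cn^{D/2+\eta}\log n$ by Lemma~\ref{le:good}. Again $h_n\Lambda(E)\to0$, and Lemma~\ref{le:mix} applies.
\end{proof}

\begin{remark}
The gain in Theorem~\ref{th:upper} is specific to changes. Apply (\ref{eq:local}) to $J_0$ and note that $P(0)=\sum w_j$. For every process in $\cC(D)$, this shows that the Fisher information about a constant mean is at most $n^{D+o(1)}$. Thus a shift of size $n^{-1/2+o(1)}$ can be detectable although every unbiased estimator of a constant level has standard deviation at least $n^{-D/2-o(1)}$.
\end{remark}

\section{ARE of the CUSUM and Wilcoxon Tests with Respect to the Best Test}
\label{sec:are}

It remains to treat $\gamma\geq\gamma_*$. Here we fix $\tau\in(0,1)$ and allow the test to depend on $\tau$ as well. Let $\beta_n^*(\tau,h)$ be the largest power that a level $\alpha$ test can have at $A_{\tau,h}(n)$. With $k=[n\tau]$, put
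\[
I_n(\tau)=\sup\Big\{\langle w,u_k\rangle^2:\ w\in\R^n,\ \sum_jw_j=0,\ Q(w)\leq1\Big\}.
\]
This is the squared distance from $u_k$ to the constant vectors in the norm given by $\Sigma^{-1}$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Then
\begin{equation}
\beta_n^*(\tau,h)=\Phi\big(|h|\sqrt{I_n(\tau)}-z_\alpha\big).
\label{eq:np}
\end{equation}
The upper bound is the Neyman--Pearson lemma for the nearest constant vector, and the one-sided test based on the maximizing $w$ attains it.

The corresponding quantity for the limit process (\ref{eq:limit}) is
\[
I(\tau)=\sup_g\frac{(\int_\tau^1g\,d\lambda)^2}{\Var(\int_0^1g\,dB_H)},
\]
where $g$ ranges over the nonzero step functions on $[0,1]$ with integral $0$. It is positive and finite. Indeed, the denominator is a multiple of $\int_\R|\hat g(x)|^2|x|^{D-1}dx$, so finiteness follows from Plancherel's identity, the Cauchy--Schwarz inequality and $\int_\R\min(1,x^{-2})|x|^{1-D}dx<\infty$.

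\begin{theorem}
\label{th:envelope}
Let $0<D<1$, let the noise belong to $\cC(D,\gamma)$ with $\gamma\geq\gamma_*$, and let $0<\tau<1$. Then $I_n(\tau)\sim I(\tau)\,n^2/d_n^2$. Consequently, if $nh_n/d_n\to c\in\R$,
\[
\beta_n^*(\tau,h_n)\to\Phi\big(|c|\sqrt{I(\tau)}-z_\alpha\big).
\]
In particular, no level $\alpha$ test has asymptotic power above $\alpha$ when $h_n=o(d_n/n)$.
\end{theorem}

\begin{proof}
For a step function $g$ as above, the statistic $-\int g\,dD_n$ is a linear combination of the $X_i$ whose weights sum to $0$. Take $h_n=d_n/n$. By (\ref{eq:limit}), this normal variable converges in distribution to $\int g\,dB_H+\int_\tau^1g\,d\lambda$, so its mean and variance converge. Hence $\liminf I_n(\tau)d_n^2/n^2\geq I(\tau)$.

For the converse, we may assume $\gamma=\gamma_*$, since the classes decrease as $\gamma$ increases. Let $\ell$ be as in (\ref{eq:rem}), so that $d_n^2\sim\ell n^{2-D}$. Put
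\[
\varepsilon=\gamma/3,\qquad x_n=n^{-1+\varepsilon},\qquad y_n=n^{-1+3\varepsilon}.
\]

We first show that the frequencies above $x_n$ are negligible. Fix $0<\eta<\varepsilon D/2$ and choose $\delta$ by (\ref{eq:delta}). For the set $F$ in Lemma~\ref{le:count}(ii), we obtain from (\ref{eq:white}) that
\[
\Lambda(F)^2\leq C\delta^{-D}\leq C(n/\log n)^D=o(n^D).
\]
The logarithm in this bound is what allows us to include $\gamma=\gamma_*$. We apply Lemma~\ref{le:good} once to all good intervals, and once to those that meet $[x_n,\pi)$. Since $\Lambda$ is monotone and subadditive, we get
\begin{equation}
\Lambda([0,\pi))\leq Cn^{D/2+\eta}\log n,\qquad\Lambda([x_n,\pi))=o(n^{D/2}).
\label{eq:high}
\end{equation}

Next we remove the high frequencies from the weights. Let $m=\lceil n^{1-2\varepsilon}\rceil$, fix an integer $s>1/\varepsilon$, and put
\[
\chi(x)=\Big(\frac{\sin(mx/2)}{m\sin(x/2)}\Big)^{2s}.
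\]
This is the characteristic function of a symmetric integer-valued variable bounded by $sm$. Thus $0\leq\chi\leq1$ and $1-\chi(x)\leq(smx)^2$. For large $n$, also $\chi(x)\leq n^{-2}$ when $y_n\leq|x|\leq\pi$.

Let $\sum w_j=0$ and $Q(w)\leq1$; all estimates below are uniform in such $w$. Define $w'$ by $\sum w_j'e^{\ii jx}=P(x)\chi(x)$. Then $w'$ is real and supported in $[1-sm,n+sm]$, with $\sum w'_j=0$ and $Q(w')\leq1$. Since $\chi$ is real, passing from $w$ to $w'$ multiplies $V$ by $\chi$. By (\ref{eq:repr}) and (\ref{eq:high}),
\begin{equation}
|\langle w,u_k\rangle-\langle w',u_k\rangle|\leq Cn^{-2\varepsilon}\Lambda([0,\pi))+\Lambda([x_n,\pi))=o(n^{D/2}).
\label{eq:filter}
\end{equation}

For the new weights we can replace the noise by fractional Gaussian noise. For large $n$, the support of $w'$ has length at most $2n$, and hence
\[
Q(w')-\ell Q_0(w')=\int_{-\pi}^\pi|P\chi|^2e_n\,dx,\qquad e_n(x)=\frac1{2\pi}\sum_{|j|\leq2n}e(j)e^{\ii jx}.
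\]
By (\ref{eq:rem}), $|e_n|\leq Cn^{1-D-\gamma}$. For $0<|x|\leq y_n$ we have $f_0(x)\geq C^{-1}n^{(1-D)(1-\gamma)}$, so that $|e_n(x)|\leq Cn^{-\gamma D}f_0(x)$. The integral over $|x|>y_n$ is $O(n^{-3})$, because $\int|P|^2dx\leq2\pi/\sigma^2$. It follows that $1\geq(\ell-o(1))Q_0(w')-o(1)$, that is,
\begin{equation}
Q_0(w')\leq\ell^{-1}+o(1).
\label{eq:q0}
\end{equation}

Finally, let $n'=n+(sm+1)/\min(\tau,1-\tau)$, so that $n'\sim n$. The step function $\sum_jw_j'1_{(j-1,j]}$ has integral $0$ and is supported in $[k-\tau n',k+(1-\tau)n']$. Its integral over $(k,\infty)$ is $\langle w',u_k\rangle$, and its integral with respect to $B_H$ has variance $Q_0(w')$. The increasing affine map of this interval onto $[0,1]$ sends $k$ to $\tau$. Since $B_H$ is self-similar with stationary increments, the definition of $I(\tau)$ gives
\[
\langle w',u_k\rangle^2\leq(n')^{D}I(\tau)\,Q_0(w').
\]
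Together with (\ref{eq:filter}) and (\ref{eq:q0}), this yields $I_n(\tau)\leq(1+o(1))I(\tau)n^D/\ell$, as required. The assertions about the power follow from (\ref{eq:np}).
\end{proof}

We conclude by translating the results into sample sizes. Fix $\tau\in(0,1)$ and $0<\alpha<\beta<1$. Let $c_C>0$ be the constant in (\ref{eq:limit}) at which the CUSUM test of asymptotic level $\alpha$ reaches asymptotic power $\beta$. The Wilcoxon test has the same constant. If $\rho\sim\ell\rho_0$, both tests therefore need asymptotically
\[
n_C(h)=(\ell c_C^2/h^2)^{1/D}
\]
observations to detect a small shift $h>0$ with probability $\beta$. Let $n_*(h)$ be the smallest $n$ with $\beta_n^*(\tau,h)\geq\beta$. We call $\lim_{h\to0}n_*(h)/n_C(h)$ the ARE of these tests with respect to the best test.

\begin{corollary}
\label{cor:are}
Let $0<D<1$ and $\gamma>0$.

{\rm (i)} If $\gamma\geq(1-D)^2/2$, then for every process in $\cC(D,\gamma)$,
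\[
\lim_{h\to0}\frac{n_*(h)}{n_C(h)}=\left(\frac{(z_\alpha+\Phi^{-1}(\beta))^2}{c_C^2\,I(\tau)}\right)^{1/D}>0 .
\]

{\rm (ii)} If $\gamma<(1-D)^2/2$, there is a process in $\cC(D,\gamma)$ for which this limit is $0$, for all $\tau$, $\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
By (\ref{eq:np}), $n_*(h)$ is the smallest $n$ with $h^2I_n(\tau)\geq(z_\alpha+\Phi^{-1}(\beta))^2$. So (i) follows from $I_n(\tau)\sim I(\tau)n^D/\ell$.

For (ii), take the process constructed for Theorem~\ref{th:upper}(ii). It does not depend on $\alpha$ or $\tau_0$, so we may assume $\tau\in[\tau_0,1-\tau_0]$. Choose $b$ with $\frac D2<b<\frac12-\frac\gamma{1-D}$. The band-pass test shows that $\beta_n^*(\tau,n^{-b})\to1$. By (\ref{eq:np}), $\beta_n^*(\tau,h)$ increases with $h>0$. Hence $n_*(h)\leq\lceil h^{-1/b}\rceil$ for small $h$, and this is $o(h^{-2/D})$.
\end{proof}

\begin{example}
The simulations of Dehling, Rooch and Taqqu (2017) use $H=0.7$. Then $D=0.6$, the classical tests detect shifts of order $n^{-0.3}$, and $\gamma_*=0.08$. Under (\ref{eq:floor}), a relative remainder $O(k^{-0.08})$ in the autocovariance guarantees that no test detects shifts of smaller order. With a relative remainder $O(k^{-0.04})$, the barrier drops to $(n^{-1}\log n)^{0.4}(\log\log n)^{1/2}$. For the process that attains it, the CUSUM and Wilcoxon tests still have ARE $1$ with respect to each other, but both have ARE $0$ with respect to the best test.
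\end{example}

\end{document}
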